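# Approximately optimal satisficing strategies for all and-or trees in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and-or tree is evaluated by performing costly probabilistic experiments, subject to precedence constraints, until its value is known. Greiner and Orponen showed how to learn a strategy whose expected cost is within an additive error of the optimum, provided that one can optimize when the probabilities are known. No efficient optimizer is known for general and-or trees. We show that none is needed. For every $\varepsilon>0$, our algorithm finds a strategy whose expected cost exceeds that of the best adaptive strategy by at most $\varepsilon$ times the total cost of the experiments. It runs in time $\Gamma(\varepsilon)$ times a fixed polynomial, and places no restriction on the depth, shape, costs or probabilities of the tree. Hence, at every fixed accuracy, probably approximately optimal strategies for and-or trees can be learned in polynomial time.

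## 1. Introduction

A clerk must decide whether an applicant qualifies under either of two rules. Each rule requires a formality, which is free to check and nearly always in order, and a record. The record can be sought in an index, which is free and succeeds half the time, or in an archive, which takes a day and seldom succeeds. If the clerk settles the first rule before looking at the second, she spends about $3/4$ of a day on average. If she tries both indexes before visiting either archive, she spends about $1/2$.

So a good strategy may have to leave a subgoal unfinished and return to it later. In a large tree this can happen at every level, and the right moment to return can depend on everything seen so far.

Greiner and Orponen [10] asked for a strategy that is *probably approximately optimal* (PAO): with high confidence, its cost is within a given additive error of the optimum. They showed that polynomially many samples suffice when the error is a fraction $\varepsilon$ of the total cost $C$, and that the samples can be gathered while the system does its job. Their algorithm then passes its estimates to an exact optimizer. For general and-or trees, that step has required exponential time.

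This paper replaces it by a polynomial-time step with the same kind of guarantee: expected cost at most $\mathrm{OPT}+\varepsilon C$. To our knowledge, this is the first approximation scheme for adaptive strategies on general and-or trees, even without precedence constraints.

Section 2 gives the model and reviews earlier algorithms. Section 3 presents the algorithm, the main theorem and its consequence for learning. Proofs appear in Appendix A.

## 2. Framework

### 2.1. And-or trees

**Definition 1** (*Trees*). A *tree* has three kinds of nodes, each with a value in $\{0,1\}$.

- A *leaf* is an experiment, and its value is the outcome.
- An *and-node* or *or-node* combines the values of two children.
- A *guard* is an experiment with one child. One outcome *shuts* the guard and gives it a prescribed value. On the other outcome it takes the value of its child.

Experiments are independent and have nonnegative costs. An experiment may be performed once all guards above it have been performed and none has shut. A node is *resolved* when the outcomes seen determine its value. A *strategy* performs experiments adaptively until the root is resolved.

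This includes the and-or trees of [10]: intermediate experiments become guards, and each arc's cost goes to its lower end. It also includes all read-once formulas. We write $n$ for the number of nodes, $C$ for the total cost, and $\mathrm{OPT}$ for the least expected cost of a strategy.

It is convenient to permit an experiment as soon as the guards above it have been performed, whatever their outcomes. This changes nothing, since an experiment under a shut guard is irrelevant and can be replaced by a coin toss. The model is symmetric under exchanging $0$ with $1$ and "and" with "or", and we omit symmetric cases.

### 2.2. Optimal strategies

Optimal strategies can be found efficiently for or-trees [8,20] and for read-once formulas of depth two [6,9] or with boundedly many gates [9]. Natarajan [17] finds the best depth-first strategy. The clerk's example shows that this can miss the optimum by about $C/8$.

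For general read-once formulas, testing in order of cost is within a factor $n$ of optimal [15]. The best non-adaptive strategy can be approximated [12], but it can be polynomially worse than the best adaptive one [14].

The statistical side is better understood. Sample complexity and regret are known up to logarithmic factors [11,13]. However, the learners either assume an offline algorithm [2,10] or solve an optimization problem that can have exponential size [11,13].

### 2.3. Hazards

For a node $v$, let $p(v)$ be the probability that its value is $1$, and let $q(v)=\min\{p(v),1-p(v)\}$. Its likelier value is *usual* and the other is *unusual*, with ties broken arbitrarily. We say $v$ is *found* when it is resolved to its unusual value. Let $c(v)$ be its own cost, and $C(v)$ the total cost of its subtree.

**Definition 2** (*Hazard and weight*). The *hazard* $h(u)$ of a non-root node is the probability that its parent's value is *forced* without it. That is, its sibling is $1$ under an or-node, its sibling is $0$ under an and-node, or its parent is a guard that shuts. Let $H(u)$ be the sum of the hazards on the path from the root to $u$. The *weight* of $v$ is
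$$\sigma(v)=c(v)+\sum_{u\text{ child of }v}h(u)C(u).$$

If $H\le L$ throughout the tree, then
$$|p(u)-p(\text{parent of }u)|\le h(u),\qquad \sum_{u\text{ in the subtree of }v}\sigma(u)\le (L+1)C(v).\tag{1}$$

A tree $G$ *reduces* to an efficiently computable tree $G'$ with *loss* $a$ if $\mathrm{OPT}(G')\le\mathrm{OPT}(G)+a$, and each strategy for $G'$ translates efficiently into one for $G$ that costs at most $a$ more.

**Lemma 3.** *For $0<\varepsilon<1/2$ there is an $L=O(\varepsilon^{-1}\log\varepsilon^{-1})$ such that every tree reduces, with loss $O(\varepsilon C)$, to a tree with $H\le L$ and $0<p<1$ at all nodes. The new tree is no larger and no deeper, its total cost is at most $2C$, and each of its experiments costs at least $\varepsilon C/n$.*

We call such a tree *normal*. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

## 3. The AOS algorithm

### 3.1. The task

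Our algorithm AOS, for "approximately optimal strategy", receives a tree with rational costs and probabilities, an accuracy $\varepsilon$ and a confidence parameter $\delta$. A strategy may be an exponentially large decision tree, so AOS returns a program that executes one.

The algorithm builds small libraries of partial strategies for subtrees. The libraries come in levels $j=0,\dots,R$, with a size parameter $N_j$ and a tolerance $\eta_j\le1$. These numbers are bounded in terms of $\varepsilon$ alone. Fig. 1 gives an outline, and the following sections define its terms.

```
Algorithm AOS(G, ε, δ)
  Normalize G, reduce its depth, and normalize again (Lemmas 3, 8)
  Choose θ, R and the pairs (N_j, η_j)
  For j = R down to 0, each node v from the bottom up,
      and each schedule S with at most N_j stages do
    Lib_j(v,S) ← {the eager policy}
    If j < R and v is θ-smooth:
      add all direct combinations of its children's level-j entries
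    If j < R and v is not θ-smooth:
      add all plans built from its grains' level-(j+1) entries
    Thin Lib_j(v,S)
  Return the cheapest entry of Lib_0(root, one due stage),
      translated back to the input tree
End AOS
```
Fig. 1. Outline of AOS.

### 3.2. Schedules and libraries

A schedule describes how the rest of the search may call on a subtree.

**Definition 4** (*Schedules and policies*). A *schedule* is a finite rooted tree of *stages*. Each stage is labeled *barred*, *free* or *due*, and the labels along any path occur in that order. A *policy* for $v$ is shown a path of the schedule, one stage at a time, and performs experiments in the subtree of $v$. It may toss coins. It must do nothing at a barred stage, and must have resolved $v$ by the end of a due stage.

Let $X(t)$ be its total expenditure by the end of stage $t$. Its *profile* is $(y,f)$, where
$$y(t)=\mathbb E X(t),\qquad f(t)=\Pr[v\text{ has been found by the end of }t].$$

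A strategy is a policy for a single due stage. The *eager* policy performs everything at the first unbarred stage. Every library contains it.

**Definition 5** (*Deficit and score*). Fix a library for $(v,S)$ at level $j$. The *deficit* $d(y,f)$ of a profile is the least $a\ge0$ such that some random mixture of library entries has
$$\hat y\le y+a\quad\text{and}\quad \hat f\ge f-\eta_jq(v)$$
at all stages. The *score* of the profile is
$$F(y,f)=d(y,f)+\frac{\eta_j}{N_jC(v)}\sum_t y(t)^2 .$$
Let $D_j(v)$ be the largest score of any policy on any schedule with at most $N_j$ stages.

The deficit is convex and at most $C(v)$. Mixing in the eager policy with probability $b/(\eta_j+b)$ shows that
$$y'\le y+a,\ \ f'\ge f-bq(v)\quad\Longrightarrow\quad d(y,f)\le d(y',f')+a+bC(v)/\eta_j.\tag{2}$$
Our goal is $D_0(\text{root})=O(\varepsilon C)$. The quadratic term in the score is at most $\eta_jC(v)$. Its purpose appears in Section 3.4.

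To *thin* a library, we estimate every $y(t)/C(v)$ and $f(t)/q(v)$ to within $\nu$ by simulation. We then keep the eager policy and one entry from each occupied cell of a grid of side $\nu$. By the argument for (2), this raises $D_j(v)$ by at most $6\nu C(v)/\eta_j$. Lemmas 11 and 12 are stated without these losses, which are added in the proof of Theorem 13.

### 3.3. Flattening

Where hazards are small, the order of the connectives hardly matters, and many subtrees can be gathered under one connective.

**Definition 6** (*Decompositions*). For $\gamma\le1/100$, a *$\gamma$-decomposition* of a tree consists of the following.

- A *trunk*: a possibly empty set of nodes, closed under taking parents. The maximal subtrees outside it are *bushes*.
- Disjoint *segments*: downward paths of trunk nodes that each have exactly one trunk child. The trunk child of the last node is the segment's *exit*. The hazards of these trunk children sum to at most $\gamma$. The own costs of the segment's nodes sum to at most $\gamma C(\text{exit})$. Trunk nodes in no segment are *special*.
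- Disjoint *grains*: subtrees of bushes, such that a grain $i$ in a bush $w$ has $H(i)-H(w)\le\gamma$. A bush that does not hang from a segment has either no grains or at least two.

Experiments in bushes but outside grains are *debris*. A *block* is a segment together with its bushes, or a bush that hangs from no segment.

A bush with a grain is either *low* ($p\le3\gamma$) or *high* ($p\ge1-3\gamma$). On a segment, this follows from the bound on hazards. Elsewhere two grains meet at, say, an or-node. Both its children have hazard at most $\gamma$, so it has $p\le2\gamma$, and (1) applies.

In each block, the grains of the low bushes form a *low pool*, whose value is their disjunction. Those of the high bushes form a *high pool*, whose value is their conjunction. Empty pools are ignored.

The *outcome* of a bush block is its value. The outcome of a segment block is the value of its highest node that is forced by a bush or guard, or "pass" if there is none. A block's *verdict* is the outcome it would have if all its grains were usual. The verdict is *routine* if it is "pass", or is the usual value of a bush block with grains.

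The *flat outcome* of a block equals its verdict, except when the verdict is routine and a pool is unusual. It is then $1$ if the low pool is unusual, and $0$ otherwise.

The *flat structure* evaluates the tree using flat outcomes. Apart from experiments in grains, it has two kinds of *items* that can be performed: special experiments and block *openings*. An opening pays for the block's debris and segment guards, and reveals its verdict. An item is available once the items above it have been performed. A pool is available once its block has been opened. The unusual value of the flat structure is by definition that of the tree.

**Lemma 7.** *Let a tree with root $v$ have $H\le L$ and $0<p<1$ at all nodes. Take a $\gamma$-decomposition with debris of cost $B$, where $\gamma$ is small enough in terms of $L$.*

*(a) Every pool has $Q:=\sum_i q(i)\le7\gamma$. The tree and the flat structure differ in value with probability $O_L(\gamma)q(v)$.*

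*(b) A policy for either structure can be converted to a policy for the other that pays at least as much in every run. The conversion raises $y$ by at most $B+O_L(\gamma)C(v)$ and lowers $f$ by at most $O_L(\gamma)q(v)$. Conversion from the flat structure takes polynomial time.*

**Lemma 8.** *The normal tree of Lemma 3 reduces, with loss $O(\varepsilon C)$, to a tree of the same total cost, size $O(n)$ and depth $O_\varepsilon(\log^3n)$.*

From here on the tree is normal.

### 3.4. Smooth nodes

**Definition 9** (*Smoothness*). A node $v$ is *$\tau$-smooth* if the nodes $u$ of its subtree with $C(u)>\tau C(v)$ have total weight at most $\tau C(v)$.

The condition weakens as $\tau$ grows. A binary node is *aligned* if it is an or-node with usual value $0$ or an and-node with usual value $1$. Otherwise it is *mixed*.

**Lemma 10.** *Let $v$ be $\tau$-smooth, with $\tau\le10^{-4}$.*

*(a) We have $q(v)\le3\sqrt\tau$, and $v$ is not a leaf. If $v$ is aligned or a guard, its children share its usual value. If $v$ is mixed, one child $u$ shares it and has $q(u)\le4\sqrt\tau$. The other child $w$ has the opposite usual value, $q(w)\le2\tau$ and $C(w)\le2\tau C(v)$.*

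*(b) Let $\zeta>0$, and let $\tau$ be small enough in terms of $L,N_j,\eta_j,\zeta$. Then any policy of maximum score on a schedule with at most $N_j$ stages has $\mathbb E|X(t)-y(t)|\le\zeta C(v)$ for all $t$.*

Part (b) is the reason for the quadratic term. The policy that we most need to imitate spends almost deterministically, so one child gains little by watching the progress of the other.

The *direct combinations* of the children's library entries are as follows.

- At an aligned node, run one entry for each child, side by side.
- At a guard, choose a set of unbarred stages that contains all due stages and is closed under descendants. Perform the guard on entering this set. Unless it shuts, run an entry for the child, on the schedule with all other stages barred.
- At a mixed node, take an entry for $u$, and an entry for $w$ on the schedule with due stages made free. At each stage run the entry for $w$, and then, unless $w$ has been found, the entry for $u$. If $u$ is found, perform the rest of $w$.

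**Lemma 11.** *If $v$ is aligned or $10^{-4}$-smooth, the direct combinations give*
$$D_j(v)\le\sum_{u\text{ child of }v}D_j(u)+O(\sigma(v)).$$
*There is a $\tau>0$, computable from $L,N_j,\eta_j$, such that the last term is $O(\eta_j\sigma(v))$ when $v$ is $\tau$-smooth and not aligned.*

### 3.5. Other nodes

At other nodes we flatten the subtree. We regard each pool as a balanced tree of aligned nodes over its grains, and build its level-$(j+1)$ libraries by direct combination and thinning.

A *plan* for $(v,S)$ consists of:

- a tree $S'$ with at most $N_{j+1}$ stages;
- for each pool, a labeling of $S'$ and a library entry for that schedule;
- a deterministic *controller*.

The controller performs items and descends through $S'$. At each stage of $S'$ that it enters, all pools run their entries. It sees only the path taken in $S$, the outcomes of items, and which pools have been found by the end of each stage. It must respect availability and barred stages. If the flat structure is unresolved at the end of a due stage of $S$, everything remaining is performed.

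Lemma 7 turns a plan into a policy for $v$. With boundedly many items, pools and stages, there are boundedly many controllers.

**Lemma 12.** *From $L,N_j,\eta_j$ and $\theta<1$ one can compute $N_{j+1}$ and $\eta_{j+1}\le\eta_j$ with the following property. The subtree of any node $v$ has an efficiently computable decomposition, with at most $N_{j+1}$ items and pools and with grains of cost at most $\theta C(v)$, whose plans give*
$$D_j(v)\le\sum_{\text{grains }i}D_{j+1}(i)+2\eta_jC(v).$$

Lemma 11 can be applied at any number of nested nodes, because its error is charged to weight. Lemma 12 enlarges the schedule, but at a node that is not smooth it uses up a fixed share of weight. Together they give the main result.

**Theorem 13.** *There is a computable function $\Gamma$ such that AOS runs in time $\Gamma(\varepsilon)\,\mathrm{poly}(|G|,\log\delta^{-1})$ on every tree $G$ of encoding length $|G|$. It returns a strategy that always evaluates $G$ correctly and can be executed in time $\Gamma(\varepsilon)\,\mathrm{poly}(|G|)$. With probability at least $1-\delta$, this strategy has expected cost at most $\mathrm{OPT}+\varepsilon C$.*

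### 3.6. Learning while doing

Now suppose that the probabilities are unknown. As in [10], the learner evaluates the tree on independent samples and sees only the experiments that it performs.

**Corollary 14.** *With probability at least $1-\delta$, a strategy of expected cost at most $\mathrm{OPT}+\varepsilon C$ can be learned from $\mathrm{poly}(n,\varepsilon^{-1},\log\delta^{-1})$ such samples, in time $\Gamma(\varepsilon)\,\mathrm{poly}(|G|,\log\delta^{-1})$.*

## 4. Conclusion

At every fixed accuracy, the PAO task for and-or trees is tractable in computation as well as in samples. Theorem 13 also gives a multiplicative approximation scheme on any class of trees with $\mathrm{OPT}=\Omega(C)$.

The result does not extend to and-or dags unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This follows from the vertex cover reduction of [4]. For a cubic graph on $m$ vertices, take the formula $\bigvee_{uv\in E}(x_u\wedge x_v)$, with unit costs and success probabilities $m^{-2}$. The experiments that a strategy performs when all fail form a vertex cover, and its expected cost is within $1$ of the size of that cover. The minimum cover has size at least $m/2$ and is APX-hard to find [3].

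Several ingredients have precedents. Grouping rare events and treating them as a Poisson process underlies approximation schemes for stochastic knapsack and for dynamic programs with few states [5,7,16]. The duality argument in Lemma A.1 is related to Lagrangian bounds for weakly coupled programs [1]. Random-order evaluation [18] and heavy paths [19] are standard. The main new step is the use of a strongly convex score to carry such approximations through unboundedly many nested connectives.

Two limitations remain. Our function $\Gamma$ is not elementary, so AOS is not a practical procedure. The guarantee is also additive, like that of [10], and gives no useful ratio when $\mathrm{OPT}$ is much smaller than $C$.

## Appendix A. Proofs

**Proof of Lemma 3.** Move every success probability into $[\varepsilon/n,1-\varepsilon/n]$. This changes the cost of any strategy by at most $\varepsilon C$.

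Let $b=\lceil2\ln\varepsilon^{-1}\rceil+1$ and $L=b\lceil1/\varepsilon\rceil$. For some $0\le k<\lceil1/\varepsilon\rceil$, the experiments $e$ with $kb<H(e)\le(k+1)b$ cost at most $\varepsilon C$ in total. Replace every topmost node $w$ with $H(w)>kb$ by a leaf of cost $0$ and probability $p(w)$. Now $H\le kb+1\le L$. The optimum does not increase, since the inside of $w$ can be simulated given its value.

Conversely, serve a test of the new leaf by evaluating $w$ depth-first, taking children in random order. An experiment $e$ in $w$ is then performed with probability at most $\exp(-(H(e)-H(w))/2)$. This is at most $\varepsilon$ when $H(e)>(k+1)b$, so the added cost is at most $2\varepsilon C$.

Finally, add $\varepsilon C/n$ to every cost. □

**Proof of Lemma 7.** *Bushes.* Let $w$ be a low bush with grains. Let $w_0$ be its value with all grains set to $0$, and let $w'$ be the disjunction of $w_0$ and the grains.

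Every node on a path from $w$ to a grain has $p\le4\gamma$, so two such paths can part only at an or-node. Call a grain *dead* if some node above it on its path is forced by a guard or by a child containing no grain. This event depends only on debris and has probability at most $\gamma$. The value of $w$ is the disjunction of $w_0$ and the live grains. Considering the first unusual grain gives
$$\Pr[\text{some grain of }w\text{ is unusual}]\le2q(w),\qquad\Pr[w\ne w']\le2\gamma q(w).\tag{A.1}$$
So a pool is unusual with probability at most $6\gamma$. It follows that $Q\le7\gamma$, and that this probability is at least $Q/2$. For a bush without grains put $w'=w$.

*Values.* Let $u$ be a special node or the top of a block. Write the probability that its two values differ as $\mu(u)p(u)(1-p(u))$. We show by induction that $\mu(u)\le6\gamma e^{3\ell}$, where $\ell$ is the largest sum of hazards on a path below $u$. We assume $\mu^*:=6\gamma e^{3L}<1$.

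A special leaf has $\mu=0$, and a bush block has $\mu\le4\gamma$ by (A.1). At a special guard, $\mu$ is at most that of the child, by concavity of $p(1-p)$.

At a special or-node with children $u,w$, change the two children's values in turn. This gives
$$\mu\le\frac{\mu(u)p(u)+\mu(w)p(w)(1+p(u))}{p(u)+p(w)-p(u)p(w)}.$$
The denominator is at least $p(u)/(1+p(w))+p(w)/(1+p(u))$. Hence $\mu\le\max\{\mu(u)e^{2h(u)},\mu(w)e^{2h(w)}\}$.

For a segment, let $a$ and $b$ be the sums of the probabilities with which its bushes and guards force $1$ and $0$, respectively. Let $s=a+b\le\gamma$ and $x=p(\text{exit})$. Say that a value is *offered* if a bush or guard would force it were every $w$ replaced by $w'$.

Both values are offered with probability at most $4ab$. If neither is offered, both outcomes are "pass". If only $1$ is offered, both outcomes lie in $\{1,\text{pass}\}$. They then differ only if some low bush has $w\ne w'$, and the difference matters only if the exit is $0$.

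So the outcomes differ with probability at most $6\gamma s$. Since $ab\le\gamma\min\{a,b\}$, the values at the top differ with probability at most
$$\mu(\text{exit})\,x(1-x)+6\gamma\,[a(1-x)+bx].$$
At the top we have $p\ge(1-s)(a+x)$ and $1-p\ge(1-s)(b+1-x)$. Therefore $\mu\le e^{3s}\max\{\mu(\text{exit}),6\gamma\}$. This proves (a). As $\mu<1$, none of these nodes is constant in the flat structure.

*Simulation.* To run a flat policy on the tree, perform the debris and segment guards at each opening.

To run a tree policy on the flat structure, open a block when the policy first touches it or anything below it. Draw the block's debris and guard outcomes privately, conditioned on the verdict. Beyond $B$, we overpay only for opened segments whose guards the policy has not all performed. No such segment lies below another, so this costs at most $\gamma C(v)$.

In both directions we add two rules. Dead grains are evaluated when their block is opened. A block is evaluated completely as soon as its verdict is not routine or one of its grains is found. These rules cost $O(\gamma)C(v)$ in expectation.

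An opened block that is not completely evaluated now has the same possible outcomes in both structures. They are its routine verdict, $1$ if a low grain is unresolved, and $0$ if a high grain is unresolved.

*Repair.* When the root becomes resolved in the source structure, we resolve it in the target by the following recursion. It is applied only to nodes resolved in the source. The block or experiment of such a node has been opened or performed, because the node is not constant.

- A leaf or a bush block needs nothing.
- At a special guard that has not shut, repair the child.
- At a special binary node, if one child forces it in the source, repair that child. If the child's two values differ, evaluate its sibling completely. If no child forces the node, repair both.
- At a completely evaluated segment block whose two outcomes differ, evaluate everything below it.
- At any other segment, nothing is needed unless "pass" is possible. In that case the exit is resolved in the source. Repair it, and if its two values differ, evaluate the block completely.

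A child's values differ with probability at most $\mu^*h(\text{sibling})$. So the expected cost of repair is at most
$$\mu^*\sum_uh(u)C(u)+\sum_{\text{segments}}6\gamma s\,C(\text{exit})+\mu^*C(v)=O_L(\gamma)C(v).$$
The target is resolved whenever the source is, so the bound on $f$ follows from (a). □

**Proof of Lemma 8.** Let each internal node select a child with the most descendants. This divides the tree into paths. The *rank* of a path, meaning the number of unselected edges above it, is at most $\log_2n$. We treat one rank per round, starting with the largest.

On each path of the current rank, set aside the leaf. Also set aside every node whose selected child $u$ has $h(u)>\gamma$, or whose own cost exceeds $\gamma C(u)$. Cut the rest, from the bottom up, into maximal segments. A segment stops at a node set aside, at the top of the path, or because one more node would give total hazard above $\gamma$ or cost above $(1+\gamma)C(\text{exit})$. So each path has $O((L+\log(n/\varepsilon))/\gamma)$ segments and nodes set aside.

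Make each subtree hanging from a segment a bush with one grain, namely itself. Make all remaining nodes outside segments special. There is no debris.

The flat structure is again a tree. Each segment becomes two guards, which reproduce the cost and verdict of the opening, above $P_{\rm low}\vee(P_{\rm high}\wedge\text{exit})$. The pools $P$ are written as balanced trees. By Lemma 7 the round has loss $O_L(\gamma)C$.

Hazards at special nodes, and total hazards through segments, grow by a factor of at most $1+O_L(\gamma)$. The total hazard of entering a grain from the top of its segment grows by at most $O_L(\gamma)$, by (1). So the bound on $H$ grows by $O_L(\gamma)$ per round.

Take $\gamma=\varepsilon/(A\log n)$, with $A$ large in terms of $L$. Then $H\le L+1$ throughout, and the total loss is $O(\varepsilon C)$. Each rank contributes $O_\varepsilon(\log^2n)$ to the depth, and each segment adds $O(1)$ nodes. □

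### Two tools for Lemmas 10 and 12

*Decomposition at a gap.* Normalize $C(v)=1$. Suppose $\beta'<\beta\le1$, and that the nodes with $\beta'<C(u)\le\beta$ have total weight at most $\gamma^2$.

Let the trunk consist of the nodes with $C(u)>\beta$. It has at most $1/\beta$ lowest nodes. Declare a trunk node special unless it has exactly one trunk child, that child has hazard at most $\gamma$, and the node's own cost is at most $\gamma\beta$. Cut the remaining paths greedily into segments of hazard at most $\gamma$ and own cost at most $\gamma\beta$. The number of items and pools is then at most some $K=O((L+1)/(\gamma\beta))$, which does not depend on $\beta'$.

As grains take the maximal subtrees of cost at most $\beta'$ that meet the hazard condition of Definition 6. Omit any that is the only one in a bush block.

The subtrees that fail the hazard condition cost at most $\gamma$ in total, since each contributes more than $\gamma$ times its cost to the weight in the gap. The nodes in the gap have own costs totaling at most $\gamma^2$. So the debris costs at most $2\gamma$, plus at most $K\beta'$ for omitted grains.

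*Moves and quiet runs.* Consider a pool of cost at most $1$, whose grains have costs $C_i\le\beta'$. Write $q_i=q(i)$, and suppose $Q=\sum q_i\le1/2$. Fix $\Lambda\ge2$ and $\lambda\le1/(2\Lambda)$. A grain is *large* if $q_i>\lambda Q$, and *small* otherwise.

We organize work on the pool into *moves*. A move *hits* if it finds a grain. If its conditional probability of hitting is $r$, its *exposure* is $-\ln(1-r)$.

The first move evaluates all large grains completely. Each later move performs one experiment in a small grain $i$. It goes on to evaluate $i$ completely if either of the following exceeds $\Lambda q_i$:

- the new conditional probability that $i$ is unusual;
- the total exposure of the earlier moves on $i$.

A move on a small grain thus has $r\le\Lambda q_i\le1/2$, and exposure at most $2r$. So the grain's total exposure is at most $5\Lambda q_i$, and the pool's is at most $5\Lambda Q$.

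The conditional probability is a martingale with mean $q_i$, and the grain's expected total exposure is at most $2q_i$. Hence the complete evaluation is triggered with probability at most $3/\Lambda$. Any policy can therefore be made to work in moves, storing outcomes until it needs them, at an added expected cost of at most
$$\beta'/\lambda+(3/\Lambda)\textstyle\sum_iC_i.\tag{A.2}$$

In a *quiet run*, the result of each move is drawn conditioned on its not hitting. A true run, up to its first hit, is distributed as a quiet run that is stopped at the move where the total exposure passes an independent exponential variable of mean $1$.

**Lemma A.1.** *Let a quiet run be carried along every path of a tree of $N$ stages, each stage continuing from its parent. Moves may depend on earlier results on the path and on independent randomness. Let $X(t)$ and $A(t)$ be the total cost and exposure by the end of $t$.*

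*Fix a labeling that makes this tree a schedule. Let $\mathcal E$ be an event of probability at least $\pi$ on which the first move has been made by the end of $t$ exactly when $t$ is unbarred, and the pool is resolved at all due stages. Then the pool has a policy on this schedule such that, for all $t$,*
$$|y(t)-\mathbb E[X(t)\mid\mathcal E]|\le\kappa,\qquad|-\ln(1-f(t))-\mathbb E[A(t)\mid\mathcal E]|\le\kappa Q,$$
*where $\kappa=O\big(N(\sqrt{\beta'}+\Lambda\sqrt\lambda)/\sqrt\pi+\Lambda^2\lambda\big)$.*

**Proof.** For a small grain $i$, let $Y_i\in[0,1]^{2N}$ list its costs $X_i(t)/C_i$ and exposures $A_i(t)/(5\Lambda q_i)$. Let $\mathcal K_i$ be the set of quiet expectations of this vector, over all policies that make moves on $i$ alone and obey the labeling. This set is compact and convex.

Let $r_i$ be the $\ell_\infty$ distance from $\mathbb E[Y_i\mid\mathcal E]$ to $\mathcal K_i$. By duality there is a $\varphi_i$ with $\|\varphi_i\|_1\le1$ and
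$$r_i=m_i-\varphi_i\cdot\mathbb E[Y_i\mid\mathcal E],\qquad m_i=\min_{Y\in\mathcal K_i}\varphi_i\cdot Y .$$

For a history $s$ of grain $i$, let $U_i(t,s)\in[-1,1]$ be the least expected contribution to $\varphi_i\cdot Y_i$ from $t$ and its descendants, starting in stage $t$ from $s$.

During an unbarred stage $t$ of the given run, $U_i(t,\cdot)$ is a submartingale, because every move is an option in this minimum. Let $\xi_{i,t}$ be the martingale part of its increment over the stage. Put $\xi_{i,t}=0$ at barred stages. Telescoping the squares of the nonnegative submartingale $U_i+1$ gives $\mathbb E\xi_{i,t}^2\le4$. For fixed $t$ the $\xi_{i,t}$ are orthogonal, since a move affects at most one small grain.

On $\mathcal E$, the run ends each stage at a history where stopping is allowed. There $U_i(t,\cdot)$ is at most the contribution of $t$ plus the sum of $U_i(t',\cdot)$ over the children $t'$. Summing over stages gives
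$$\varphi_i\cdot Y_i\ge m_i+\sum_t\xi_{i,t}\quad\text{on }\mathcal E .$$
Multiply by $r_i$, sum over $i$, and apply Cauchy–Schwarz:
$$\|r\|_2^2\le\sum_t\mathbb E\Big[\,\Big|\sum_ir_i\xi_{i,t}\Big|\ \Big|\ \mathcal E\Big]\le\frac{2N\|r\|_2}{\sqrt\pi}.$$
Thus $\|r\|_2\le2N/\sqrt\pi$.

Let each small grain independently follow a policy that attains its nearest point in $\mathcal K_i$. Evaluate the large grains at the first unbarred stage, which matches their contribution exactly. The total errors in quiet cost and exposure are at most $\sqrt{\beta'}\|r\|_2$ and $5\Lambda\sqrt\lambda\,Q\|r\|_2$.

It remains to pass from quiet runs to true runs. A small grain's true and quiet expected costs differ by at most $q_iC_i\le\lambda C_i$. Also $1-f(t)=\prod_i\mathbb Ee^{-A_i(t)}$, with quiet expectations under the new policies. For a small grain, $-\ln\mathbb Ee^{-A_i}$ is within $(5\Lambda q_i)^2/2$ of $\mathbb EA_i$. These errors sum to $O(\Lambda^2\lambda Q)$. □

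### The remaining proofs

**Proof of Lemma 10.** Normalize $C(v)=1$. Decompose at the gap $\beta=1$, $\beta'=\tau$, with $\gamma=\sqrt\tau$. The whole subtree is one bush. Its prospective grains cost at least $1-2\gamma>\tau$, so there are at least two. Hence $q(v)\le3\gamma$, and $v$ is not a leaf.

(a) Let the usual value of $v$ be $0$. The aligned case is immediate. For an and-node, let $u$ be the child with smaller $p$, so $p(u)\le\sqrt{0.03}$. We have
$$\sigma(v)=(1-p(u))C(w)+(1-p(w))C(u)\le\tau .$$
This gives in turn $C(w)\le2\tau$, $1-p(w)\le2\tau$ and $p(u)\le4\sqrt\tau$. For a guard, $\sigma(v)\le\tau$ shows that the child's hazard is at most $2\tau$, and (1) applies.

(b) Write $N=N_j$, $\eta=\eta_j$ and $q=q(v)$. Let $\Pi$ have maximum score. The idea is to write $\Pi$, approximately, as a mixture of policies whose expected costs are its realized costs.

Fix a small $\alpha$. Put $\Lambda=1/\alpha$, $M=(2+1/\alpha)^N$ and $\pi=\alpha^2/M$. Choose $\lambda$, and then $\tau$, so that $\kappa$, $\tau/\lambda$, $\gamma$ and the relative errors in Lemma 7 are at most $\alpha$.

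Convert $\Pi$ to the flat structure. Make it work in moves, opening the block and making the first move at the first unbarred stage. Consider its quiet run with the routine verdict, along all paths of the schedule. Let $X^\circ(t)$ and $A(t)$ be the cost and exposure in the pool.

A hit or a non-routine verdict has probability $O(\gamma)$. So for each $t$ there is a coupling with $\mathbb E|X(t)-X^\circ(t)|=O(\alpha)$. If $r\le q$ is the probability of a non-routine verdict, then at unbarred stages
$$f(t)\le r+(1-r)\,\mathbb E[1-e^{-A(t)}]+\alpha q.\tag{A.3}$$

Let $Z$ be the vector $X^\circ$ rounded to multiples of $\alpha$. It takes at most $M$ values. If $\Pr[Z=z]\ge\pi$, apply Lemma A.1 to this event. Open the block at the first unbarred stage, run the resulting pool policy, and convert back to the tree. Call this policy $\Pi_z$. The other values $z$ have total probability at most $\alpha^2$, and for them we let $\Pi_z$ be eager.

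The profiles $(y_z,f_z)$ satisfy $\mathbb E|y_Z(t)-X^\circ(t)|=O(\alpha)$. Hence
$$\mathbb Ey_Z(t)\le y(t)+O(\alpha),\qquad\mathbb Ey_Z(t)^2\ge y(t)^2+\operatorname{Var}X(t)-O(\alpha).$$
By (A.1), $Q=O(q)$. Using (A.3), concavity of $1-e^{-A}$, and the bound $A\le5\Lambda Q$ for the unlikely $z$, we get $\mathbb Ef_Z\ge f-O(\alpha)q$.

Maximality, convexity of the deficit, and (2) now give
$$F(\Pi)\ge\mathbb EF(\Pi_Z)\ge F(\Pi)+\frac\eta N\sum_t\operatorname{Var}X(t)-O(\alpha/\eta).$$
So every variance is $O(\alpha N/\eta^2)$, which is at most $\zeta^2$ for small $\alpha$. □

**Proof of Lemma 11.** Write $N,\eta,\sigma$ for $N_j,\eta_j,\sigma(v)$, and let the usual value of $v$ be $0$. Let $\Pi$ attain $D_j(v)$. The score is convex, so we may take $\Pi$ deterministic.

In each case we derive policies for the children. We replace them by library mixtures attaining their deficits $d_u$ and $d_w$, and mark these with hats. A direct combination of independent mixtures is a mixture of direct combinations.

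For the quadratic term we use one observation. If $y\le y_u+y_w+O(\sigma)$, where $y_w$ may be absent, then by Cauchy–Schwarz
$$\frac{y(t)^2}{C(v)}\le\frac{y_u(t)^2}{C(u)}+\frac{y_w(t)^2}{C(w)}+O(\sigma).$$
The quadratic term of $\Pi$ then exceeds the sum of those of the children by $O(\eta\sigma)$.

*Guard.* Let $u$ be the child and $h=h(u)$. The set $T$ of stages by whose end $\Pi$ has performed the guard is fixed. Let $\Pi_u$ be the behavior of $\Pi$ when the guard does not shut. Then
$$c(v)1_T+(1-h)y_u\le y\le y_u+\sigma.$$
The direct combination for $T$ costs $c(v)1_T+(1-h)\hat y_u$. It lowers $f$ by at most $(1-h)\eta q(u)\le\eta q(v)$. So $d\le d_u$.

*Aligned node.* Let $\Pi_u$ run $\Pi$ with the outcomes in $w$ drawn privately, conditioned on $w=0$. Define $\Pi_w$ symmetrically. Both obey the schedule, and $|y-y_u-y_w|\le\sigma$.

Write $m=q-f$ for the probability of being unusual but not yet found. Then
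$$m\ge(1-p(w))m_u+(1-p(u))m_w.$$
Combine $\hat\Pi_u$ and $\hat\Pi_w$, but replace $\hat\Pi_u$ by the eager policy with probability $p(w)$. The replacement costs at most $\sigma$. At unbarred stages it gives
$$\hat m\le(1-p(w))\hat m_u+(1-p(u))\hat m_w\le m+\eta q(v).$$
So $d\le d_u+d_w+2\sigma$.

*Mixed node.* Let $v=u\wedge w$ as in Lemma 10, and let $h=q(w)$. Then $hC(u)\le\sigma$ and $C(w)\le2\sigma$. Split the expenditure of $\Pi$ as $X=X_u+X_w$.

Let $\Pi_u$ run $\Pi$ with $w$ drawn privately, conditioned on $w=1$. It obeys the schedule, and
$$f\le(1-h)f_u,\qquad y\le y_u+3\sigma.$$

Say that an *alarm* occurs when the likelihood ratio of the history, for $w=0$ against $w=1$, first exceeds $1/\eta$. Given $w=1$ this ratio is a nonnegative supermartingale, so the alarm has probability at most $\eta$. Let $\Pi_w$ run $\Pi$ with $u$ drawn privately, and evaluate $w$ completely at the alarm. Then
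$$y_w\le\mathbb EX_w+(\eta+h)C(w),\qquad f_w(s)=\Pr[w=0,\text{ alarm by the end of }s].$$

The direct combination has $\hat f=(1-h)\hat f_u\ge f-\eta q(v)$.

To bound its cost, fix $t$, and let $s$ range over the path to $t$. Let $\Delta y_u(s)\ge0$ be the increment of $y_u$ at $s$. The stage at which $\hat\Pi_w$ cuts off $\hat\Pi_u$ is independent of $\hat\Pi_u$. So the expected expenditure in $u$ is at most
$$d_u+\sum_s\Delta y_u(s)(1-\hat f_w(s))\ \le\ d_u+\eta hC(u)+(1-h)y_u(t)+h\,\mathbb E[y_u(s^*)\mid w=0].$$
Here $s^*$ is the last stage on the path that $\Pi$ completes without an alarm, and $y_u(s^*)=0$ if there is none.

Put $e=\mathbb E[y_u(s^*)-X_u(t)\mid w=0]$. The last two terms above equal $\mathbb EX_u(t)+he$. Completing $w$ when $u$ is found costs at most $q(u)C(w)$. Therefore
$$d\le d_u+d_w+(\eta+h+q(u))C(w)+\eta hC(u)+h\max_t e_+ .\tag{A.4}$$
Since $e\le C(u)$, the error is always $O(\sigma)$.

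For the sharper bound, note that $X_u(t)\ge X_u(s^*)$, and that the likelihood ratio is at most $1/\eta$ before the alarm. Changing measure at each possible value of $s^*$ gives
$$e\le\frac1\eta\sum_s\mathbb E\big[\,|X_u(s)-y_u(s)|\ \big|\ w=1\big]\le\frac4\eta\sum_s\big(\mathbb E|X(s)-y(s)|+C(w)\big).$$
The second step uses $\Pr[w=1]\ge1/2$. It also uses the fact that the mean deviation from the mean is at most twice the mean deviation from any constant.

By Lemma 10, $e\le(4N/\eta)(\zeta+2\tau)C(v)$. For small $\zeta$ and $\tau$ this is at most $\eta C(u)$, and also $h,q(u)\le\eta$. The error in (A.4) is then $O(\eta\sigma)$. □

**Proof of Lemma 12.** Write $N=N_j$, $\eta=\eta_j$ and $q=q(v)$, and normalize $C(v)=1$.

*Parameters.* Take $\gamma$ small in terms of $L$ and $\eta$, and put $\Lambda=1/\gamma$. Given a threshold $\beta$, choose in order:

1. the bound $K$ on items and pools for a decomposition at a gap;
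2. $\alpha$ with $K\alpha(12\Lambda)^K\le\gamma$;
3. bounds $N'$ and $M$ on the size of the tree $S'$ and the number of records defined below, which depend only on $N,K,\Lambda,\alpha$;
4. $\lambda$, and then $\beta'<\beta$, such that $K\beta'/\lambda\le\gamma$, and Lemma A.1 gives $\kappa\le\alpha$ for $N'$ stages and $\pi=\alpha/M$.

Iterate $\beta\mapsto\beta'$ for $\lceil(L+1)/\gamma^2\rceil$ steps, starting from $\theta$. By (1), one of the resulting gaps has weight at most $\gamma^2$. Decompose there. Take $N_{j+1}\ge\max\{N',K\}$ and $\eta_{j+1}\le\min\{\eta,\alpha/2\}$ for all the steps, so that these numbers do not depend on $v$.

Let a policy for $(v,S)$ have profile $(y,f)$. Convert it to the flat structure and make it work in moves. After a hit, let it simulate any further experiments in that pool privately. By Lemma 7 and (A.2), the resulting policy $\Pi$ has cost at most $y+O_L(\gamma)$ and finding probability at least $f-O_L(\gamma)q$.

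*Records.* For a pool $g$ put $\Delta_g=\alpha Q_g$. The exponential variable that determines its hit can be written as $o_g+(k_g-1)\Delta_g$, with $o_g\in[0,\Delta_g)$. Here $k_g$ is independent of $o_g$. It is the index of the first success in a sequence of independent *tosses*, each with success probability $1-e^{-\Delta_g}$.

We can therefore run $\Pi$ as follows. Every move first receives a quiet result. When the pool's exposure has passed $o_g+(k-1)\Delta_g$, the run requests its $k$th toss before going on. If a toss succeeds, the move is redrawn conditioned on hitting, and that pool's quiet run ends. Charging the quiet result in place of the redrawn one changes the cost by at most $K\beta'\le\gamma$.

Let $\omega$ consist of the offsets $o_g$ and all randomness used for private coins and for the results of moves. Given $\omega$, the run is determined by the answers to three kinds of *request*: the next stage of $S$, the outcome of an item, and a toss. These answers are independent of $\omega$.

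There are at most $N+K+K(5\Lambda/\alpha+1)$ requests. Let $S'$ be the tree of all answer sequences of at most this length. At each stage of $S'$ the run proceeds until its next request. It does nothing after an answer that does not fit the request.

Label a stage barred for $g$ if the first move in $g$ has not been made by its end. Label it due if the quiet run has resolved $g$, and free otherwise. The *record* $Z(\omega)$ lists the requests and labels at all stages of $S'$.

Given $Z=z$ and the path in $S$, the law of the path in $S'$ depends only on $z$. Along that path the record *claims* that a pool is unusual if one of its tosses has succeeded. It claims that the pool is usual if the stage is due for it and no toss has succeeded. At the end of a stage of $S$, these claims are exactly the pool values that $\Pi$ has resolved.

*A plan for each likely record.* Let $\Pr[Z=z]\ge\pi$. Apply Lemma A.1 to each pool on $S'$, with the event $Z=z$. Replace the resulting policy by a library mixture attaining its deficit, with profile $(\hat y_g,\hat f_g)$. Put $\hat a_g=-\ln(1-\hat f_g)$. Then
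$$\hat y_g(t)\le\mathbb E[X_g(t)\mid z]+\alpha+D_{j+1}(g),\qquad\hat a_g(t)\ge\mathbb E[A_g(t)\mid z]-2\Delta_g.\tag{A.5}$$
Let $a_g^*=-\ln\Pr[g\text{ is usual}]$. Every policy has $-\ln(1-f)=a_g^*$ at a due stage. So at such a stage Lemma A.1 also gives
$$a_g^*\le\mathbb E[A_g(t)\mid z]+\Delta_g.\tag{A.6}$$

The controller follows the requests of $z$, running the pools before serving each request. It must still produce the tosses.

It sees a pool only through the stage at which the pool is found. So we may represent the pools by independent exponential variables $T_g$ of mean $1$. Pool $g$ has been found by stage $t$ exactly when $T_g\le\hat a_g(t)$, and is unusual exactly when $T_g\le a_g^*$. When $g$ is found, the controller draws $T_g$ from its conditional law.

The first three tosses for $g$ use private coins. For $k\ge4$, the $k$th toss succeeds if $T_g\le(k-3)\Delta_g$. When this toss is requested we have $A_g\ge(k-1)\Delta_g$ on the event $Z=z$. So $\hat a_g\ge(k-3)\Delta_g$ by (A.5), and the controller knows the answer.

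The tosses have exactly the required law, and hence so does the path in $S'$. Fixing the controller's coins and the choices of library entries writes this policy as a mixture of plans.

*False claims.* If a toss with $k\ge4$ succeeds, the pool really has been found.

Suppose instead that a stage of $S$ ends with $g$ claimed usual after $k$ tosses. Then the pool really is resolved. No toss is pending, so $A_g\le(k+1)\Delta_g$, and (A.6) gives $a_g^*\le(k+2)\Delta_g$. Also $T_g>(k-3)\Delta_g$. The claim can thus be false only if $T_g\in(a_g^*-5\Delta_g,a_g^*]$.

Call $g$ *bad* if $T_g$ lies in this interval or one of its three private coins succeeds. This has probability at most $8\alpha Q_g$. If no pool is bad, every claim at the end of a stage of $S$ is a value that has really been resolved.

We need the effect of bad pools to be small relative to $q$. Say that $g$ *fires* if one of its first $5\Lambda/\alpha+1$ tosses would succeed. This has probability at most $6\Lambda Q_g\le12\Lambda\Pr[g\text{ is unusual}]$. The variables of different pools are independent.

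Suppose the claims and the items performed imply the unusual value of the root. Let $x$ give every item its true outcome, make the pools with a successful toss unusual, and make the other pools usual. Then $x$ gives the root its unusual value. Such assignments have total probability at most $2q$, by Lemma 7.

Each such $x$ arises in this way with probability at most $(12\Lambda)^K\Pr[x]$. It arises with a specified pool bad with probability at most $16\alpha(12\Lambda)^K\Pr[x]$. Summing over $x$,
$$\Pr[\text{the unusual value is claimed}]\le2(12\Lambda)^Kq,\tag{A.7}$$
$$\Pr[\text{it is claimed and some pool is bad}]\le32\gamma q.\tag{A.8}$$

*The mixture.* Draw $z$ according to the law of $Z$, and use the policy just described. For the unlikely records, which have total probability at most $\alpha$, use the eager policy. By (A.7) and (A.8), the finding probability is at least $f-O_L(\gamma)q$.

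For a likely record, the expected cost of the requested items is unchanged. Completing a due stage after a false claim costs $O(K\alpha)$ in expectation.

Given that pool $g$ is usual, the path in $S'$ is independent of its internal outcomes. So its expected expenditure is at most $\mathbb E\hat y_g(t^*)+2Q_gC(g)$, where $t^*$ is the stage of $S'$ reached. Now apply (A.5) and average over $z$. The mixture costs at most
$$y+\sum_gD_{j+1}(g)+O_L(\gamma).$$

The aligned nodes that join the grains of $g$ have total weight at most $Q_gC(g)$. So Lemma 11 gives $\sum_gD_{j+1}(g)\le\sum_iD_{j+1}(i)+O(\gamma)$. For small $\gamma$, the deficit of $(y,f)$ is therefore at most $\sum_iD_{j+1}(i)+\eta$. The quadratic term adds at most $\eta$. □

**Proof of Theorem 13.** It suffices to obtain error $O(\varepsilon C)$. By Lemmas 3 and 8, and Lemma 3 again, we may assume that the tree is normal and has depth $O_\varepsilon(\log^3n)$.

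*Parameters.* Given $\theta$, put
$$R=\lceil(L+1)/(\varepsilon\theta)\rceil,\qquad N_0=1,\qquad\eta_0=\varepsilon/R.$$
Obtain the other pairs $(N_j,\eta_j)$ from Lemma 12. Let $\tau(\theta)<\theta$ be small enough for Lemma 11 at every level.

Iterate $\theta\mapsto\tau(\theta)$ for $\lceil(L+1)/\varepsilon\rceil$ steps, starting from $\min\{10^{-4},\varepsilon^2/(L+1)^2\}$. By (1), for one of these values the nodes that are $\theta$-smooth but not $\tau(\theta)$-smooth have total weight at most $\varepsilon C$. AOS uses this $\theta$.

*Error.* Expand $D_0(\text{root})$ by Lemma 11 at $\theta$-smooth nodes and by Lemma 12 at other nodes. Stop at level $R$, where $D_R(v)\le2C(v)$. Each node occurs at most once. There are five kinds of error.

1. *Smooth guards and mixed nodes.* Those that are $\tau(\theta)$-smooth contribute $O(\eta_0(L+1)C)=O(\varepsilon C)$. The others contribute $O(\varepsilon C)$ by the choice of $\theta$.

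2. *Smooth aligned nodes.* Let $r=3\sqrt\theta$, and follow $\min\{p,r\}$ upward from an experiment to the root. A step from $u$ to its parent lowers it by at most $rh(u)$. A step to a smooth aligned or-node raises it by at least $h(u)/2$, by Lemma 10(a). So the hazards of the latter steps sum to at most $2r(L+1)$. Multiply by the experiment's cost, sum over experiments, and treat and-nodes symmetrically. The smooth aligned nodes have total weight at most $4r(L+1)C=O(\varepsilon C)$.

3. *Uses of Lemma 12.* Those at one level concern disjoint subtrees. They contribute at most $2\eta_0C$ per level, and $2\varepsilon C$ in all.

4. *Nodes at level $R$.* When Lemma 12 is used at $v$, the nodes of its subtree that cost more than $\theta C(v)$ have weight above $\theta C(v)$, and lie in none of its grains. These sets of nodes are disjoint for different uses. So the costs $C(v)$ of all uses sum to at most $(L+1)C/\theta$. An experiment under a level-$R$ node is counted $R$ times in that sum. Hence the level-$R$ nodes cost at most $\varepsilon C$ in total.

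5. *Thinning.* Counting the nodes inside pools, each experiment lies under $O_\varepsilon(\log^3n)$ thinned libraries in the expansion. A grid with $1/\nu=O_\varepsilon(\log^3n)$ makes their total loss at most $\varepsilon C$.

Thus $D_0(\text{root})=O(\varepsilon C)$. Apply this to the profile of an optimal strategy. Some mixture of root entries, and hence some single entry, costs at most $\mathrm{OPT}+O(\varepsilon C)$. The entry with the least estimated cost is within $2\nu C$ of that.

*Time.* There are $O_\varepsilon(n^2)$ libraries, including those of pools. Each has $(\log n)^{O_\varepsilon(1)}$ entries after thinning. Each construction combines boundedly many entries, so the same form of bound holds before thinning. For fixed $k$, we have $(\log n)^k=O_k(n)$.

An entry is a nest of $O(n)$ constructions and runs in time $\Gamma(\varepsilon)\,\mathrm{poly}(|G|)$. The quantities $y(t)/C(v)$ and $f(t)/q(v)$ are means of variables in $[0,1]$. The second is a mean conditioned on $v$ being unusual, and that distribution can be sampled from the top of the subtree down. Hoeffding's inequality and a union bound make all the estimates accurate with probability $1-\delta$, within the stated time.

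Every entry obeys its schedule by construction, so correctness does not depend on the estimates. If a deterministic strategy is wanted, draw $O(\varepsilon^{-1}\log\delta^{-1})$ settings of its coins and keep the one with the least estimated cost. By Markov's inequality this loses a further $O(\varepsilon C)$, except with probability $O(\delta)$. □

**Proof of Corollary 14.** We use the direct strategies of [10]. For each experiment $e$, take $O((n/\varepsilon)^3\log(n/\delta))$ samples. On each, perform the guards above $e$ in order, then $e$ itself if it is reached, and finish the evaluation in any way. Let $\hat p_e$ be the observed success frequency, or $1/2$ if $e$ was never reached.

Let $p_e$ be the true success probability, and $\rho(e)$ the probability that no guard above $e$ shuts. By Chernoff bounds, with probability at least $1-\delta/2$ we have $|\hat p_e-p_e|\le\varepsilon/n$ whenever $\rho(e)\ge\varepsilon/n$. Then $\sum_e\rho(e)|\hat p_e-p_e|\le\varepsilon$.

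Couple the two distributions experiment by experiment. Except with probability $\varepsilon$, they give the same reachable experiments with the same outcomes. So the expected costs of any strategy under the two distributions differ by at most $\varepsilon C$. Run AOS on the estimates with confidence parameter $\delta/2$, and rescale $\varepsilon$. □
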